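\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathbf X}
\newcommand{\Ex}{\mathbb E}
\newcommand{\diam}{\operatorname{diam}_g}
\begin{document}

\title{Exact Block Redundancy of High-Reliability Generative Coding on Homogeneous Manifolds at Small Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu \emph{et al.} determined the high-reliability generative rate-distortion-perception function $R(r)$ of a uniform source on a compact homogeneous Riemannian manifold. We determine how closely a code of blocklength $n$ can approach it. Suppose that the dimension is $d\ge2$, the distortion radius $r$ is below an explicit convexity threshold, and the failure probability is at most $n^{-8d-4}$, possibly zero. Then the least message entropy is $nR(r)+\log_2e+O(n^{-c})$ bits for some $c>0$. Thus no code improves on random coding by more than a vanishing number of bits over the whole block. We obtain the least expected length of a prefix code to the same precision, and show that zero-failure fixed-length codes need $\Theta(\log n)$ bits beyond $nR(r)$. The converse is a covering inequality: $n$-fold products of uniformly curved convex regions with total probability $\lambda\le n^c$ leave uncovered a set of probability at least $(1-n^{-c})e^{-\lambda}$. On spheres of dimension at least two, the entropy and prefix-length expansions hold for every $0<r<\pi$ with error $o(1)$. Examples with zero redundancy show that, for general homogeneous manifolds, neither the condition on the dimension nor a condition on the radius can be omitted.
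\end{abstract}

\section{Introduction}
In generative communication, the receiver samples its output from a distribution selected by the message. Rate-distortion-perception theory \cite{BM} studies the number of bits that such a receiver needs. Under the perfect conditional perception constraint of \cite{SCKY}, the output is a fresh sample from the source law given the message.

Wu \emph{et al.} \cite{Wu} developed this model on compact Riemannian manifolds. They count a failure whenever a source symbol and its generated counterpart are at geodesic distance at least $r$. They characterize the asymptotic rate by a generative rate-distortion-perception (GRDP) function and bound its limit $R(r)$ at vanishing failure probability. For a uniform source on a homogeneous manifold, their bounds meet at $R(r)=-\log_2\beta_r$, where $\beta_r$ is the largest probability of a set of diameter at most $r$. The rate is then settled, and any further improvement must come from the lower-order terms. This paper asks \textbf{how many bits beyond $nR(r)$ a highly reliable code of blocklength $n$ must spend, and whether a designed code can spend fewer than a random one}.

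One line of earlier work concerns entropy and redundancy. Posner, Rodemich and Rumsey \cite{PRR} introduced the least entropy of a partition into sets of bounded diameter, and Posner and Rodemich \cite{PR71} studied its block version. In \cite{PR69} they showed that, for normed spaces at high resolution, this entropy exceeds the volume bound by between zero and one nat, the value zero corresponding to tilings. The analogous estimates for a zero-failure generative code place its least message entropy between $nR(r)$ and $nR(r)+\log_2e$. For classical lossy coding, finite-blocklength analyses such as \cite{ZYW,KV,Fan} treat terms of order $\sqrt n$ and $\log n$. Here the entire redundancy is bounded, so a converse must be accurate to $o(1)$ bits in order to identify it.

A second line concerns partial coverings. Independent random copies of a small set, with total measure one, cover a fraction close to $1-1/e$. Erd\H os, Few and Rogers \cite{EFR} proved that equal Euclidean balls of density one cover at most about $0.92$ of space in high dimension. Hoehner and Kur \cite{HK} obtained the sharp value $1-1/e$ for $k$ congruent spherical caps in antipodal pairs, when $k\to\infty$ and $\ln k=o(\sqrt d)$. They use antipodal symmetry to apply a correlation inequality. Our converse also ends with a correlation inequality, but two difficulties must be overcome before one applies.

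First, a block code gives exponentially many Cartesian products of regions in a fixed manifold. The regions need not be balls or be congruent, and their arrangement has no symmetry. Second, the desired bound is false for general products, since cubes tile. The proof must therefore use the shape of the factors.

We sample two nearby points in each coordinate and restrict the code to the resulting Boolean cube. Two curved convex regions cannot meet from opposite sides along a substantial part of their boundaries. We deduce that, with high probability, all the restricted cells are increasing events for one common orientation of the cube. Harris's inequality \cite{Harris} then shows that they cover no more than independent events would. A random sampling argument in the manner of Clarkson and Shor \cite{CS} handles the coordinates in which many regions are present.

The contributions are as follows.
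\begin{itemize}
\item Theorem~\ref{thm:cover} is a covering inequality for products of curved convex regions on any closed manifold of dimension $d\ge2$, for a density bounded above and away from zero. Theorem~\ref{thm:tail} converts it into a bound on the message distribution of every generative code with radius below the threshold $r_*$ in \eqref{eq:rstar}.
\item For uniform sources on homogeneous manifolds with $d\ge2$, $r<r_*$ and failure probability at most $n^{-8d-4}$, Theorem~\ref{thm:exact} gives the least entropy and the least expected prefix length up to $O(n^{-c})$ bits per block. Under the same assumptions, Theorem~\ref{thm:fixed} bounds the fixed-length redundancy, which is $\Theta(\log n)$ at zero failure probability.
\item Theorem~\ref{thm:sphere} extends the two expansions, with error $o(1)$, to all radii $r<\pi$ on spheres with $d\ge2$. Proposition~\ref{prop:zero} gives homogeneous examples with zero redundancy when $d=1$ or when the radius is large.
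\end{itemize}

Section II defines the model. Section III states the converse results, which are proved in the appendices. Section IV derives the exact redundancy for homogeneous manifolds and spheres, and Section V concludes.

\section{Problem Statement}
\subsection{Geometric Source Model}
Let $(\M,g)$ be a smooth, compact, connected Riemannian manifold without boundary. Write $d$ for its dimension, $d_g$ for its distance and $B_\rho(x)$ for its closed balls. The source is memoryless with law $P$. Throughout, $P$ has a density with respect to Riemannian volume that is bounded above and bounded away from zero. Put
\begin{align}
\beta_r:=\max\{P(A):A\text{ compact},\ \diam(A)\le r\}.
\end{align}
The maximum exists because the nonempty compact subsets of $\M$ form a compact space under the Hausdorff distance, on which the diameter is continuous and $P$ is upper semicontinuous.

Let $\kappa\ge0$ be an upper bound on the sectional curvature and $\operatorname{inj}(\M)$ the injectivity radius. Define
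\begin{align}\label{eq:rstar}
r_*:=\min\left\{\frac{\operatorname{inj}(\M)}2,\ \frac{\pi}{2\sqrt\kappa}\right\},
\end{align}
where the second entry is infinite if $\kappa=0$. On the unit sphere, $r_*=\pi/2$. We use two standard comparison facts \cite[Ch.~6]{Pet}. If $\rho<r_*$, then any two points of $B_\rho(z)$ are joined by a unique minimizing geodesic, which stays in $B_\rho(z)$. Moreover,
\begin{align}\label{eq:hess}
\operatorname{Hess}d_g(z,\cdot)^2\ge c_\rho\,g\quad\text{on }B_\rho(z),
\end{align}
with $c_\rho>0$ independent of $z$.

\begin{definition}[Regular Regions]\label{def:K}
For $0<a<\rho_0<r_*$, the class $\K(a,\rho_0)$ consists of the sets
\begin{align}
K=\{x\in\M:F(x)\le\rho\},\qquad F(x)=\max_{z\in Z}d_g(x,z),
\end{align}
where $Z\subseteq\M$ is nonempty and compact, $\rho\le\rho_0$, and $\min F\le\rho-a$.
\end{definition}
Such a region is an intersection of balls of radius $\rho$, and it contains a ball of radius $a$. Its boundary need not be smooth.

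\subsection{Generative Block Codes and Problem Definition}
We impose the constraints of \cite[Def.~1]{Wu} at a single blocklength.

\begin{definition}
An $(n,r,\epsilon)$ code consists of a stochastic encoder $P_{E|\X^n}$, whose message $E$ belongs to a finite or countable binary prefix code, and a decoder $P_{\hat\X^n|E}$, such that
\begin{align}
\X^n-E-\hat\X^n,\qquad P_{\hat\X^n|E}=P_{\X^n|E}\ \text{a.s.},\qquad
\frac1n\sum_{t=1}^n\Pr\{d_g(\X_t,\hat\X_t)\ge r\}\le\epsilon.
\end{align}
Let $H_n(r,\epsilon)$, $L_n(r,\epsilon)$ and $N_n(r,\epsilon)$ be the infima, over all such codes, of the entropy $H(E)$ in bits, the expected length $\Ex[\ell(E)]$, and the number of messages, respectively.
\end{definition}

\begin{remark}\label{rem:volume}
Given $E=e$, the symbols $\X_t$ and $\hat\X_t$ are independent with a common law $Q_{e,t}$. If $\epsilon=0$, the support of $Q_{e,t}$ has diameter at most $r$. Each message then has probability at most $\beta_r^n$, which gives the volume bound $H_n(r,0)\ge-n\log_2\beta_r$.
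\end{remark}

Positive constants $c,C$ may change between occurrences. They may depend on $\M$, $P$ and the fixed radii, but never on $n$, $\epsilon$, the code or the particular regions.

\section{Main Results}
We first record the geometry that the converse needs.

\begin{proposition}\label{prop:geom}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] Let $0<\rho_1\le\rho_0<r_*$. There is $a>0$ such that, for all $\rho\in[\rho_1,\rho_0]$, each set of diameter at most $\rho$ lies in a member of $\K(a,\rho_0)$ of diameter at most $\rho$. The function $\rho\mapsto\beta_\rho$ is Lipschitz on $[\rho_1,\rho_0]$.
\item[(b)] Fix a class $\K=\K(a,\rho_0)$. There are $c_0,C_0>0$ such that, for each sufficiently small $h>0$, some exchangeable pair $(X^0,X^1)$ with marginals $P$ satisfies
\begin{align}
\Pr\{X^0\in K,\ X^1\notin K\}&\ge c_0h,\label{eq:P1}\\
\Pr\{X^0\notin W,\ X^1\in W\}&\le C_0h,\label{eq:P2}\\
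\Pr\{X^0\in K\setminus K',\ X^1\in K'\setminus K\}&\le C_0h^{3/2}\label{eq:P3}
\end{align}
for all $K,K'\in\K$ and all finite unions $W$ of members of $\K$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:geom}.
\end{proof}

The two points are at distance $O(h)$. By \eqref{eq:P3}, a step of this size rarely leaves one region and enters another at the same time. This is the only place where $d\ge2$ is used. For two adjacent arcs of a circle, the same probability has order $h$.

\begin{theorem}[Covering Inequality]\label{thm:cover}
Let $d\ge2$ and fix $\K=\K(a,\rho_0)$. There are $\gamma\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$, and let $A_i=K_{i,1}\times\dots\times K_{i,n}$, $1\le i\le k$, have all their factors in $\K$. If $\lambda:=\sum_iP^n(A_i)\le n^\gamma$, then
\begin{align}
P^n\Big(\M^n\setminus\bigcup_{i=1}^kA_i\Big)\ge(1-n^{-\gamma})\,e^{-\lambda}.
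\end{align}
\end{theorem}
\begin{proof}
The full argument is in Appendix~\ref{app:cover}. We use the pairs of Proposition~\ref{prop:geom} with $h$ a small multiple of $(\ln n)/n$. At this scale, \eqref{eq:P1} makes each product occupy a small fraction of the Boolean cube. The bounds \eqref{eq:P2} and \eqref{eq:P3} make it unlikely that two products require opposite values of any bit.
\end{proof}

The error in Theorem~\ref{thm:cover} is multiplicative, so the bound remains useful when the uncovered set is very small. We next transfer it to arbitrary codes.

\begin{theorem}[Lower Bound]\label{thm:tail}
Let $d\ge2$ and $0<r<r_*$. There are $c,C>0$ such that the following holds for all large $n$. Take any $(n,r,\epsilon)$ code and any finite set $\mathcal S$ of its messages, and put $\lambda=|\mathcal S|\beta_r^n$ and $\xi=Cn^{2d+1}\sqrt\epsilon$. Then $\Pr\{E\in\mathcal S\}\le2\lambda+\xi$. If also $\lambda\le n^c$, then
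\begin{align}\label{eq:tail}
\Pr\{E\notin\mathcal S\}\ge(1-n^{-c})\,e^{-\lambda}-\xi.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

The volume bound allows $\beta_r^{-n}$ equally likely messages. Theorem~\ref{thm:tail} shows that the message distribution of a highly reliable code must instead be about as spread out as a geometric distribution with parameter $\beta_r^n$. The following lemma expresses this in bits. For $0<q\le1/2$, let $y(q)$ be the unique number in $[\ln2,2\ln2)$ of the form $2^tq$ with $t$ an integer, and put
\begin{align}
\Gamma(q):=\log_2y(q)+4e^{-y(q)}.
\end{align}

\begin{lemma}\label{lem:length}
Let $0<q,\delta\le1/2$ and $\xi\ge0$. Suppose that every finite set $\mathcal S$ of messages satisfies
\begin{align}\label{eq:hyp}
\Pr\{E\in\mathcal S\}\le\min\big\{2|\mathcal S|q+\xi,\ 1-e^{-|\mathcal S|q}+\delta\big\}.
\end{align}
Then
\begin{align}
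H(E)\ge\log_2\frac1q+\log_2e-\Delta,\qquad
\Ex[\ell(E)]\ge\log_2\frac1q+\Gamma(q)-\Delta,
\end{align}
where $\Delta=C\big(\delta\log_2\frac1\delta+\xi\log_2\frac1q\big)$ and $C$ is an absolute constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:length}.
\end{proof}

\section{Special Cases}
In this section $\M$ is homogeneous and $P$ is uniform. By \cite[Thm.~4]{Wu}, the high-reliability GRDP function is then $R(r)=-\log_2\beta_r$.

\subsection{Compact Homogeneous Manifolds}
\begin{theorem}[Exact Redundancy]\label{thm:exact}
Let $P$ be uniform on a compact homogeneous manifold of dimension $d\ge2$, and let $0<r<r_*$. There is $c>0$ such that, uniformly in $0\le\epsilon\le n^{-8d-4}$,
\begin{align}
H_n(r,\epsilon)&=nR(r)+\log_2e+O(n^{-c}),\label{eq:H}\\
L_n(r,\epsilon)&=nR(r)+\Gamma(\beta_r^n)+O(n^{-c}).\label{eq:L}
\end{align}
\end{theorem}
\begin{proof}
Write $q=\beta_r^n$. Since $r$ is less than the diameter of $\M$, we have $\beta_r<1$, and $q$ tends to zero exponentially.

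For the converse, the assumption on $\epsilon$ gives
\begin{align}\label{eq:xi}
\xi\le C\epsilon^{1/4}\le Cn^{-2d-1}
\end{align}
in Theorem~\ref{thm:tail}. That theorem implies \eqref{eq:hyp} with $\delta=n^{-c}+\xi$, because the second bound in \eqref{eq:hyp} exceeds one when $|\mathcal S|q>n^c$. Lemma~\ref{lem:length} yields both lower bounds, with a smaller $c$.

For achievability we use the classical random covering, as in \cite{PR69,PR71}, with the random isometries of \cite{Wu}. Let $A^*$ attain $\beta_r$. Draw independent isometries $u_{j,t}$ from the Haar measure of the isometry group, and set
\begin{align}
A_j=\prod_{t=1}^nu_{j,t}A^*,\qquad J=\min\{j\ge1:\X^n\in A_j\}.
\end{align}
Each point of $\M^n$ lies in $A_j$ with probability $q$. Averaged over the codebook, therefore, $\Pr\{J>k\}=(1-q)^k$.

Fix a codebook for which $J<\infty$ almost surely, send $J$, and let the decoder sample from the posterior. Both $\X_t$ and $\hat\X_t$ lie in $u_{J,t}A^*$. Their distance equals $r$ with probability zero, since their conditional law has a density and geodesic spheres have zero volume. The code thus has zero failure probability. The average of its entropy over codebooks is at most the entropy of the geometric law,
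\begin{align}
\log_2\frac1q+\frac{1-q}q\log_2\frac1{1-q}\le nR(r)+\log_2e.
\end{align}
This proves \eqref{eq:H}.

For \eqref{eq:L} we use lengths of Golomb type \cite{Golomb,GV}. Write $y=y(q)=2^{t_0}q$. Assign nondecreasing integer lengths, all at least $t_0$, so that for each $i\ge0$ exactly
\begin{align}
k_i=\lfloor(y+(i-1)\ln2)/q\rfloor
\end{align}
indices have length at most $t_0+i$. The Kraft sum is
\begin{align}
\frac12\sum_{i\ge0}k_i2^{-t_0-i}\le\frac1{2y}\sum_{i\ge0}(y+(i-1)\ln2)2^{-i}=1,
\end{align}
so a prefix code with these lengths exists. Its expected length, averaged over codebooks, is
\begin{align}
t_0+\sum_{i\ge0}(1-q)^{k_i}\le t_0+4e^{-y}e^q=nR(r)+\Gamma(q)+O(q).
\end{align}
Some codebook does at least as well as this average.
\end{proof}

\begin{remark}
The entropy redundancy tends to $\log_2e\approx1.443$ bits, and $\Gamma$ takes values between $1.46$ and $1.48$. The geometry enters these limits only through the fractional part of $nR(r)$. Also, repeating a code gives $H_{mn}(r,0)\le mH_n(r,0)$. Taking $m$ large in \eqref{eq:H} shows that $H_n(r,0)>nR(r)$ at every finite blocklength.
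\end{remark}

For fixed-length codes, the redundancy is no longer bounded.

\begin{theorem}[Fixed-Length Codes]\label{thm:fixed}
Under the assumptions of Theorem~\ref{thm:exact}, there are $c,C>0$ such that, for all large $n$ and all $0\le\epsilon\le n^{-8d-4}$,
\begin{align}
\frac15\min\Big\{\ln\frac1\epsilon,\ n^c\Big\}\le2^{-nR(r)}N_n(r,\epsilon)\le C\min\Big\{\ln\frac1\epsilon,\ n\ln n\Big\},
\end{align}
where $\ln(1/0)=\infty$. In particular, $\log_2N_n(r,0)=nR(r)+\Theta(\log n)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:tail} to the set of all messages. By \eqref{eq:xi}, either $\lambda>n^c$ or $e^{-\lambda}\le C\epsilon^{1/4}$. This gives the lower bound.

If $\epsilon>0$, keep the first $\lceil q^{-1}\ln(1/\epsilon)\rceil$ random products of the preceding proof, and use one more message for the uncovered set. For some codebook this set has probability at most $\epsilon$, and failures occur only on it.

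For the other upper bound we use a net argument in the manner of Rogers \cite{Rogers}. Draw the random products from a maximizer for the radius $r-2/n$. By Proposition~\ref{prop:geom}(a), each covers a given point with probability at least $cq$. The $n$th power of a $(1/n)$-net of $\M$ with at most $Cn^d$ points has at most $e^{Cn\ln n}$ points. With positive probability, $O(q^{-1}n\ln n)$ products cover all of them. Enlarging each factor by $1/n$ gives a cover of $\M^n$ whose factors have diameter at most $r$, and hence a zero-failure code.
\end{proof}

\subsection{Spherical Manifolds at All Radii}
On the unit sphere $\mathbb S^d$, a maximal set of diameter $r>\pi/2$ need not be convex. We use instead the isodiametric theorem with its equality case \cite[Thm.~1.2]{BS}: for $d\ge2$ and $0<r<\pi$, the compact sets attaining $\beta_r$ are exactly the caps of radius $r/2$.

\begin{theorem}\label{thm:sphere}
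For the uniform source on $\mathbb S^d$ with $d\ge2$, and every $0<r<\pi$, the expansions \eqref{eq:H} and \eqref{eq:L} hold with error $o(1)$, uniformly in $0\le\epsilon\le n^{-8d-4}$.
\end{theorem}
\begin{proof}
The achievability proof is unchanged. Put $q=\beta_r^n$, $r_n=r+2n^{-2}$ and $\beta'=\beta_{r_n}$. The measure of a cap is a smooth function of its radius, so $(\beta')^n/q\to1$.

Fix $\Lambda>0$. Consider products $A_i=\prod_tA_{i,t}$, $1\le i\le k$, of compact sets of diameter at most $r_n$, with $kq\le\Lambda$. We claim that, uniformly over such families,
\begin{align}\label{eq:sph}
P^n\Big(\bigcup_iA_i\Big)\le1-e^{-kq}+o(1).
\end{align}

Discard the products with $P^n(A_i)<(\beta')^n/n$. Their total probability is $o(1)$. Each remaining product satisfies
\begin{align}
\sum_t\ln\frac{\beta'}{P(A_{i,t})}\le\ln n,
\end{align}
and all terms of this sum are nonnegative. Call $t$ deficient for $i$ if its term exceeds $n^{-1/2}$. Each $i$ has at most $\sqrt n\ln n$ deficient coordinates.

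Fix a large integer $m$. Among $\lfloor n/m\rfloor$ disjoint sets of $m$ coordinates, some set $T$ contains a deficient coordinate for only $O(km\,n^{-1/2}\ln n)$ indices. Discard these indices too, again losing probability $o(1)$.

For every remaining $i$ and every $t\in T$, the set $A_{i,t}$ lies in a cap of radius $r/2+\eta_n$, where $\eta_n\to0$ depends only on $n$, $d$ and $r$. Indeed, any Hausdorff limit of such sets as $n\to\infty$ has diameter at most $r$ and probability at least $\beta_r$, so it is a cap of radius $r/2$. Replace these factors by the enclosing caps. For large $n$, the caps belong to the fixed class $\K(r/2,(r+\pi)/4)$.

Condition on the source coordinates outside $T$. Let $Y$ be the sum of the conditional probabilities of the modified products. Then
\begin{align}
\Ex Y\le k(\beta')^{n-m}\beta_{r+2\eta_n}^m=kq+o(1).
\end{align}
By Theorem~\ref{thm:cover} at blocklength $m$, the conditional probability of the uncovered set is at least $e^{-Y}-m^{-\gamma}$. This also holds when $Y>m^\gamma$, since the bound is then negative. Jensen's inequality gives \eqref{eq:sph} with an additional error $m^{-\gamma}$. As $m$ is arbitrary, the claim follows.

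If $kq>\Lambda$, then \eqref{eq:sph} holds trivially with error $e^{-\Lambda}$. Hence it holds uniformly in $k$. Step A of Appendix~\ref{app:tail} is valid at every radius. Together with \eqref{eq:sph} and the union bound, it gives \eqref{eq:hyp} with $\delta=o(1)$ and $\xi$ as in \eqref{eq:xi}. Lemma~\ref{lem:length} completes the proof.
\end{proof}

For example, on $\mathbb S^2$ with $r=2\pi/3$ we have $\beta_r=1/4$ and $y(\beta_r^n)=1$. The least expected length of a zero-failure code is therefore $2n+4/e+o(1)$ bits.

\subsection{Manifolds with Zero Redundancy}
\begin{proposition}\label{prop:zero}
Let the source be uniform in either of the following settings:
\begin{enumerate}
\item[(a)] $\M=\mathbb R/8\mathbb Z$ and $r=1$, so that $d=1$ and $r<r_*$;
\item[(b)] $\M=(\mathbb R/8\mathbb Z)\times\Sigma$ and $r=\sqrt2$, where $d\ge2$ and $\Sigma$ is the round $(d-1)$-sphere of geodesic diameter one.
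\end{enumerate}
Then $H_n(r,0)=L_n(r,0)=\log_2N_n(r,0)=nR(r)=3n$ for all $n$.
\end{proposition}
\begin{proof}
Sending the integer part of the circle coordinate uses three bits per symbol and has zero failure probability. By Remark~\ref{rem:volume}, it suffices to show that $\beta_r\le1/8$.

The circle coordinates of a compact set $A$ of diameter at most $r$ lie in an arc of length $2r<4$, which is isometric to a real interval. This settles (a). In (b), let $A_z$ be the section of $A$ over $z\in\Sigma$. If $A_z$ and $A_{-z}$ are both nonempty, their points differ by at most one, so their lengths satisfy
\begin{align}
|A_z|+|A_{-z}|\le(\max A_z-\min A_{-z})+(\max A_{-z}-\min A_z)\le2.
\end{align}
If one section is empty, the sum is at most $\sqrt2$. Averaging over $z$ gives $P(A)\le1/8$.
\end{proof}

\section{Conclusion}
For uniform sources on homogeneous manifolds with $d\ge2$ and $r<r_*$, and on spheres with $d\ge2$ and $r<\pi$, random covering is optimal up to $o(1)$ bits per block among variable-length generative codes with failure probability at most $n^{-8d-4}$. The curved boundaries of the admissible regions force an entropy cost of one nat beyond $nR(r)$ as $n\to\infty$. We have not determined the coefficient of $\log n$ for zero-failure fixed-length codes, or the redundancy at a fixed positive failure probability.

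\appendices
\section{Proof of Proposition~\ref{prop:geom}}\label{app:geom}
\textbf{Step A: Enclose a set in a regular region.}

Let $\diam(A)\le\rho$. We may assume that $A$ is nonempty and compact. If $\diam(A)\le\rho/2$, choose any $p\in A$. Otherwise let $p$ be the midpoint of two points of $A$ at distance at least $\rho/2$. For each $z\in A$, their geodesic lies in $B_\rho(z)$, and \eqref{eq:hess} gives $d_g(z,p)^2\le\rho^2(1-c_{\rho_0}/32)$. In both cases $A\subseteq B_{\rho-a}(p)$ for a constant $a\in(0,\rho_1/2]$.

The set $A\cup B_a(p)$ has diameter at most $\rho$. By Zorn's lemma it lies in a set $K$ that is maximal among sets of diameter at most $\rho$. Maximality implies that $K$ is closed and that
\begin{align}\label{eq:complete}
K=\{F\le\rho\},\qquad F(x)=\max_{z\in K}d_g(x,z).
\end{align}
For $z\in K$, prolong a minimizing geodesic from $z$ to $p$ by length $a$. It remains minimizing because $\rho+a<\operatorname{inj}(\M)$, and it ends in $K$. Hence $F(p)\le\rho-a$ and $K\in\K(a,\rho_0)$.

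\textbf{Step B: Choose charts in which all regions are strongly convex.}

Fix a class $\K(a,\rho_0)$ and a number $\bar\rho\in(\rho_0,r_*)$. For a small constant $s>0$, put $O=[-s,s]^d$ and $O'=\frac12O$. Choose finitely many normal coordinate charts $\varphi_j:O\to\M$ such that the sets $\varphi_j(\frac14O)$ cover $\M$. Within a chart, we identify points with their coordinates, write $|\cdot|$ for Euclidean norm and Lebesgue measure, and write $D(x,\eta)$ for closed Euclidean balls.

Suppose that $K=\{F\le\rho\}\in\K$ meets a chart. If $s$ is small, the chart lies in $B_{\bar\rho}(z)$ for all $z\in Z$. The Christoffel symbols are $O(s)$, so \eqref{eq:hess} shows that the coordinate Hessians of the functions $d_g(z,\cdot)^2$ are uniformly positive definite. Taking the maximum over $z$, we find that $u=F^2-\rho^2$ is $C$-Lipschitz on $O$ and satisfies
\begin{align}\label{eq:strong}
u((1-\tau)x+\tau x')\le(1-\tau)u(x)+\tau u(x')-c\tau(1-\tau)|x-x'|^2,\qquad0\le\tau\le1.
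\end{align}
In particular, $K\cap O$ is convex.

Now let $x\in K\cap O'$, and choose $p$ with $F(p)\le\rho-a$. The function $F^2$ is convex on the geodesic from $x$ to $p$. Moving a small fixed fraction $\tau$ of the way along it gives a point $w$ with $|w-x|\le s/20$ and $u(w)\le-\tau a^2$. Since $u$ is Lipschitz, there are constants $c_1,s_1>0$ such that
\begin{align}\label{eq:ball}
u(w)\le-c_1,\qquad D(w,2s_1)\subseteq K\cap D(x,s/10)\subseteq O.
\end{align}

\textbf{Step C: Prove that $\beta_\rho$ is Lipschitz.}

Take $K$ as in \eqref{eq:complete}, and let $\eta>0$ be small. The set $K_\eta=\{F\le\rho-\eta\}$ lies in $K$, so it has diameter at most $\rho-\eta$. Consider a chart in which $K$ meets $O'$, and take $w$ from \eqref{eq:ball}. With $\tau=2\rho_0\eta/c_1$, the map $x\mapsto(1-\tau)x+\tau w$ sends $K\cap O$ into $\{u\le-2\rho_0\eta\}\subseteq K_\eta\cap O$. Thus $|(K\setminus K_\eta)\cap O|\le d\tau|O|$. Summing over the charts gives $P(K)\le\beta_{\rho-\eta}+C\eta$. Together with Step A, this proves (a).

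\textbf{Step D: Construct the pair and prove \eqref{eq:P1}.}

Define a symmetric measure on $\M\times\M$ by
\begin{align}
\mu_h(B)=\sum_j\sum_{v}\big|\{x\in O':x+hv\in O',\ (\varphi_j(x),\varphi_j(x+hv))\in B\}\big|,
\end{align}
where $v$ ranges over the $2d$ signed coordinate vectors. Its marginal is at most $C_1P$, for a constant $C_1$ independent of $h$. Add mass on the diagonal to $\mu_h/C_1$ so that the marginals become $P$. Let this be the law of $(X^0,X^1)$. The three events in (b) avoid the diagonal, so it suffices to estimate their Lebesgue measure for each chart and direction.

A region $K$ is nonempty and is not all of $\M$. It therefore has a boundary point $x$, which lies in $\frac14O$ in some chart. Take $w$ from \eqref{eq:ball}. By convexity, the interior of $D(2x-w,2s_1)$ is disjoint from $K$, since otherwise $x$ would be an interior point of $K$. We can translate $D(w,s_1)$ into this interior by at most $C/h$ coordinate steps of length $h$, staying in $O'$. Each point of the ball leaves $K$ at some step. At one of the steps, the points that leave have measure at least $ch$. This proves \eqref{eq:P1}.

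\textbf{Step E: Prove \eqref{eq:P2}.}

Fix a chart and a finite $s_1$-net of $O$. Members of the union that miss $O'$ can be ignored. By \eqref{eq:ball}, every other member contains a ball $D(w,s_1)\subseteq O$ centered at a net point. Group the members by this point, and let $V_w$ be the union of one group, intersected with $O$.

Put $\tau=h/s_1$. If $x'\in K\cap O$ for a member $K$ of the group, and $|x-x'|\le h$, then
\begin{align}
\frac{x+\tau w}{1+\tau}=\frac{x'+\tau\big(w+(x-x')/\tau\big)}{1+\tau}\in K\cap O.
\end{align}
Hence the $h$-neighborhood of $V_w$ has measure at most $(1+\tau)^d|V_w|$, which exceeds $|V_w|$ by at most $Ch$. Summing over the net points, charts and directions proves \eqref{eq:P2}. The constant does not depend on the number of members.

\textbf{Step F: Prove \eqref{eq:P3}.}

Fix a direction $v$ and a chart that meets both $K$ and $K'$, with defining functions $u$ and $u'$. Call $x$ a conflict point if
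\begin{align}
x\in O'\cap(K\setminus K'),\qquad x+hv\in O'\cap(K'\setminus K).
\end{align}
On the line through such a point in direction $v$, convexity places $K\cap O$ before $x+hv$ and $K'\cap O$ after $x$. This line therefore meets $K\cap K'\cap O$ in a set of length at most $h$. Its conflict points also have total length at most $h$, as they lie within $h$ of the end of its intersection with $K\cap O$.

Let $G\subseteq v^\perp$ be the projection of the set of conflict points, and let $b_1$ be a large constant. Suppose that $y_1,y_2,y_3\in G$ lie on a line in this order, with both gaps at least $b_1\sqrt h$. Choose conflict points $x_1,x_3$ above $y_1,y_3$, and let $w$ be the point of the segment $[x_1,x_3]$ above $y_2$. Both $u$ and $u'$ are at most $Ch$ at $x_1$ and $x_3$. By \eqref{eq:strong},
\begin{align}
\max\{u(w),u'(w)\}\le Ch-c|w-x_1|\,|w-x_3|\le(C-cb_1^2)h.
\end{align}
For large $b_1$, the Lipschitz bound then puts the whole segment $w+[-h,h]v$ in $K\cap K'\cap O$. This segment has length $2h$, which contradicts $y_2\in G$.

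Consequently, the intersection of $G$ with any line is covered by two intervals of length $b_1\sqrt h$. Since $d\ge2$, the space $v^\perp$ is a union of parallel lines. Fubini's theorem bounds the measure of the conflict points by $Ch\sqrt h$. This proves \eqref{eq:P3}.

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}
Every $K\in\K$ contains a ball of radius $a$, so $P(K)\ge b$ for a constant $b>0$. With the constants of Proposition~\ref{prop:geom}(b), set
\begin{align}
\sigma=\frac b{20C_0},\qquad h=\frac{\sigma\ln n}n,\qquad
\gamma=\min\Big\{\frac1{100},\frac{c_0\sigma}{20}\Big\},\qquad\delta=n^{-3\gamma}.
\end{align}

\textbf{Step A: Restrict the products to a random Boolean cube.}

Let $\omega=((X_t^0,X_t^1))_{t=1}^n$ consist of independent copies of the pair in Proposition~\ref{prop:geom}(b). Let $U_1,\dots,U_n$ be independent fair bits, independent of $\omega$. Then $X^n=(X_t^{U_t})_{t=1}^n$ has law $P^n$, and
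\begin{align}
p_i:=\Pr\{X^n\in A_i\mid\omega\}=\prod_tp_{i,t},\qquad
p_{i,t}:=\tfrac12\big(\mathbf1_{K_{i,t}}(X_t^0)+\mathbf1_{K_{i,t}}(X_t^1)\big).
\end{align}
Call $i$ active if $p_i>0$, and let $\nu$ be the number of active indices. Let $\mathcal L_t$ be the list of indices with $p_{i,t'}>0$ for all $t'\ne t$. This list does not depend on the $t$th pair.

By \eqref{eq:P2}, $\Pr\{p_{i,t}>0\}\le P(K_{i,t})e^{C_0h/b}$. Therefore
\begin{align}\label{eq:lists}
\Ex\nu\le\lambda n^{1/20}\le n^{1/10},\qquad\Ex|\mathcal L_t|\le n^{1/10}/b.
\end{align}
Put $m=n^{1/5}$. Markov's inequality gives $\Pr\{\nu>m\}\le\delta$.

By exchangeability and \eqref{eq:P1},
\begin{align}
\Ex p_{i,t}^2=P(K_{i,t})-\tfrac12\Pr\{X_t^0\in K_{i,t},\ X_t^1\notin K_{i,t}\}\le P(K_{i,t})e^{-c_0h/2}.
\end{align}
Thus $\Ex\sum_ip_i^2\le\lambda n^{-10\gamma}\le\delta^3$, and $\Pr\{\max_ip_i>\delta\}\le\delta$.

\textbf{Step B: Exclude conflicts.}

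Say that coordinate $t$ has a conflict if there are active indices $i,j$ with
\begin{align}\label{eq:conflict}
X_t^0\in K_{i,t}\setminus K_{j,t},\qquad X_t^1\in K_{j,t}\setminus K_{i,t}.
\end{align}
Let $\mathcal D_t$ be the event that this happens and $\nu\le m$. Condition on all pairs other than the $t$th, and let $\pi_t$ be the conditional probability of $\mathcal D_t$. A union bound and \eqref{eq:P3} give
\begin{align}\label{eq:first}
\pi_t\le C_0|\mathcal L_t|^2h^{3/2}.
\end{align}

We control only the first moment of $|\mathcal L_t|$, so we need a second bound. Following \cite{CS}, retain each index of $\mathcal L_t$ independently with probability $1/m$, independently of the $t$th pair. Let $W$ be the union of the regions $K_{i,t}$ over the retained indices.

Fix a value of the $t$th pair for which $\mathcal D_t$ occurs, and take $j$ as in \eqref{eq:conflict}. With probability at least $m^{-1}(1-1/m)^m\ge1/(4m)$, the index $j$ is the only active index retained. Every index of $\mathcal L_t$ whose region contains $X_t^0$ is active. In that case, therefore, $X_t^0\notin W$ and $X_t^1\in W$. On the other hand, \eqref{eq:P2} applies to every fixed value of $W$. It follows that
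\begin{align}\label{eq:second}
\pi_t\le4mC_0h.
\end{align}

The geometric mean of \eqref{eq:first} and \eqref{eq:second} gives $\pi_t\le2C_0|\mathcal L_t|m^{1/2}h^{5/4}$. By \eqref{eq:lists},
\begin{align}
\sum_{t=1}^n\Pr(\mathcal D_t)\le Cn\cdot n^{1/10}\cdot n^{1/10}\Big(\frac{\ln n}n\Big)^{5/4}=Cn^{-1/20}(\ln n)^{5/4}\le\delta
\end{align}
for large $n$. Let $\mathcal G$ be the event that no coordinate has a conflict and $\max_ip_i\le\delta$. We have shown that $\Pr(\mathcal G)\ge1-3\delta$.

\textbf{Step C: Apply the correlation inequality.}

Fix $\omega\in\mathcal G$. For an active $i$, the event $\{X^n\in A_i\}$ prescribes the bits $U_t$ with $p_{i,t}=1/2$ and leaves the others free. Since there is no conflict, all active indices that prescribe $U_t$ prescribe the same value. Relabel the two values of each bit so that this value is one. All the events $\{X^n\notin A_i\}$ are then decreasing.

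Harris's inequality \cite{Harris} states that decreasing events of independent bits are positively correlated. Hence
\begin{align}
\Pr\Big\{X^n\notin\bigcup_iA_i\ \Big|\ \omega\Big\}\ge\prod_i(1-p_i)\ge\exp\Big(-(1+\delta)\sum_ip_i\Big).
\end{align}
Finally, $\Ex[\sum_ip_i\mid\mathcal G]\le\lambda/\Pr(\mathcal G)$. For large $n$, Jensen's inequality gives
\begin{align}
\Pr\Big\{X^n\notin\bigcup_iA_i\Big\}\ge(1-3\delta)\exp\Big(-\frac{1+\delta}{1-3\delta}\lambda\Big)\ge(1-3\delta-5\delta\lambda)e^{-\lambda}.
\end{align}
Since $3\delta+5\delta\lambda\le8n^{-2\gamma}\le n^{-\gamma}$ for large $n$, the theorem follows.

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}
\textbf{Step A: Associate a product with each message.}

This step holds for every $r>0$. Partition $\M$ into at most $Cn^{2d}$ Borel cells of diameter at most $n^{-2}$. For a message $e$ of positive probability, put
\begin{align}
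\epsilon_{e,t}=\Pr\{d_g(\X_t,\hat\X_t)\ge r\mid E=e\}.
\end{align}
Let $A_{e,t}$ be the closure of the union of the cells whose $Q_{e,t}$-probability exceeds $\sqrt{\epsilon_{e,t}}$. Any two such cells contain points at distance less than $r$. Otherwise, conditional independence would make the failure probability exceed $\epsilon_{e,t}$. Therefore $\diam(A_{e,t})\le r_n:=r+2n^{-2}$.

Put $A_e=\prod_tA_{e,t}$. By a union bound and concavity of the square root,
\begin{align}
\Pr\{\X^n\notin A_E\}\le Cn^{2d}\sum_t\Ex\sqrt{\epsilon_{E,t}}\le Cn^{2d+1}\sqrt\epsilon=\xi.
\end{align}
Messages of probability zero can be ignored, so every set $\mathcal S$ of messages satisfies
\begin{align}\label{eq:reduce}
\Pr\{E\in\mathcal S\}\le P^n\Big(\bigcup_{e\in\mathcal S}A_e\Big)+\xi.
\end{align}

\textbf{Step B: Apply the covering inequality.}

Now let $r<r_*$. Use Proposition~\ref{prop:geom}(a), with $\rho_1=r$ and $\rho_0=(r+r_*)/2$, to enlarge each $A_{e,t}$ to a regular region of diameter at most $r_n$. The enlarged products indexed by $\mathcal S$ have total probability at most
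\begin{align}
|\mathcal S|\beta_{r_n}^n\le\lambda(1+C/n)\le2\lambda.
\end{align}
With \eqref{eq:reduce}, this proves the first assertion. Take $c=\gamma/2$. If $\lambda\le n^c$ and $n$ is large, Theorem~\ref{thm:cover} shows that these products leave uncovered a set of probability at least
\begin{align}
(1-n^{-\gamma})e^{-\lambda(1+C/n)}\ge(1-n^{-c})e^{-\lambda}.
\end{align}
Substitution in \eqref{eq:reduce} gives \eqref{eq:tail}.

\section{Proof of Lemma~\ref{lem:length}}\label{app:length}
\textbf{Step A: Bound each length level.}

Put $t_*=\log_2(1/q)$. For $v>0$ define the nondecreasing function
\begin{align}
\psi(v):=\min_{\lambda\ge0}(e^{-\lambda}+v\lambda)=
\begin{cases}v-v\ln v,&v\le1,\\1,&v\ge1.\end{cases}
\end{align}
Let $l(e)\ge0$ be real lengths with $\sum_e2^{-l(e)}\le1$. Let $k(t)\le2^t$ be the number of messages with $l(e)\le t$. For $0<\theta\le2$ and $t\ge0$,
\begin{align}\label{eq:level}
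\Pr\{l(E)>t\}+\theta2^{-t}k(t)\ge\psi(\theta2^{t_*-t})-\zeta(t),
\end{align}
where
\begin{align}
\zeta(t)=\min\big\{2^{1+t-t_*}+\xi,\ \delta,\ \psi(2^{1+t_*-t})\big\}.
\end{align}
The first entry follows from the first bound in \eqref{eq:hyp} and $\psi\le1$. The second follows from the second bound and the definition of $\psi$, with $\lambda=qk(t)$. The third holds because the left side of \eqref{eq:level} is nonnegative.

Put $w=\log_2(1/\delta)$. Use the three entries on $t<t_*-w$, on $|t-t_*|\le w$, and on $t>t_*+w$, respectively. This shows that both $\int_0^\infty\zeta(t)\,dt$ and $\sum_{t=0}^\infty\zeta(t)$ are at most $\Delta$.

\textbf{Step B: Bound the entropy.}

Take $l(e)=-\log_2\Pr\{E=e\}$ and $\theta=1$. Since $\int_0^\infty2^{-t}k(t)\,dt=\log_2e$, integrating \eqref{eq:level} gives
\begin{align}
H(E)+\log_2e\ge t_*+(\log_2e)\int_0^1(1-\ln v)\,dv-\Delta=t_*+2\log_2e-\Delta.
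\end{align}

\textbf{Step C: Bound the prefix length.}

Take $l=\ell$. Kraft's inequality gives $\sum_{t\ge0}2^{-t}k(t)\le2$. Write $y=y(q)=2^{t_0}q$, and choose $v=2e^{-y}\in(1/2,1]$ and $\theta=vy\le2$. Then $\theta2^{t_*-t}=v2^{t_0-t}$. Summing \eqref{eq:level} over the integers $t\ge0$ gives
\begin{align}
\Ex[\ell(E)]+2vy&\ge t_0+\sum_{i\ge0}v2^{-i}(1-\ln v+i\ln2)-\Delta\nonumber\\
&=t_0+2v(1+y)-\Delta.
\end{align}
Thus $\Ex[\ell(E)]\ge t_0+4e^{-y}-\Delta=t_*+\Gamma(q)-\Delta$.

\end{document}
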